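# A Short Proof for Adaptive Bandit Convex Optimization with Heterogeneous Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandit convex optimization in which every loss has its own strong convexity parameter, disclosed after the learner has played. Luo, Zhang and Zhao (2022) gave an algorithm for smooth losses whose regret bound competes with that of the best regularization schedule in hindsight. Their analysis lifts the domain to a cone and uses a logarithmically homogeneous barrier to show that consecutive iterates stay close. We prove their theorem, for the same algorithm and with explicit constants, from three short lemmas. The proof uses no logarithmic homogeneity, no bound on the movement of the iterates, no smoothed loss, and no induction over schedules. The same lemmas give their theorem for Lipschitz losses.

## 1 Introduction

In bandit convex optimization (BCO), an adversary fixes convex losses $f_1,\dots,f_T$ on a convex body $\mathcal X\subset\mathbb R^d$. In round $t$ the learner plays $x_t\in\mathcal X$ and sees the single value $f_t(x_t)$. The goal is small regret against the best fixed point.

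For smooth losses, Follow-the-Regularized-Leader (FTRL) with a self-concordant barrier has regret of order $T^{2/3}$ (Saha and Tewari, 2011). The rate improves to $\sqrt T$ when the losses share a known strong convexity parameter (Hazan and Levy, 2014).

Luo, Zhang and Zhao (2022), henceforth LZZ, let each $f_t$ have its own parameter $\sigma_t\ge0$, announced at the end of round $t$. Write $a_{i:j}=\sum_{k=i}^j a_k$. For $\beta$-smooth losses and a $\nu$-self-concordant barrier, their main theorem states that

$$
\mathrm{Reg}=\widetilde{\mathcal O}\left(d\sqrt{\nu T}+\lambda^*_{1:T-1}+\sum_{t=1}^{T-1}\frac{d\sqrt{\beta+1}}{\sqrt{\sigma_{1:t}+\lambda^*_{0:t}}}\right)\quad\text{for all }\lambda_1^*,\dots,\lambda_T^*\ge0. \tag{1}
$$

Here $\lambda_0^*=\lambda_0$ is the initial regularization of the algorithm, which does not depend on $T$. Theirs is the only earlier proof of (1) that we know. Table 1 compares it with the proof given here.

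**Table 1.** The two proofs of (1).

| Step | LZZ | This paper |
|---|---|---|
| From losses to quadratic surrogates | Smoothed losses, unbiasedness in the lifted space, a decomposition into seven terms | One identity at a random point (Lemma 2) |
| FTRL with decreasing learning rates | Normal barriers, bounds on $\eta_{t+1}^{-1}-\eta_t^{-1}$, a stability lemma, a general FTRL lemma, Hessian comparison | One lower bound on the minimum of the objective (Lemma 3) |
| Competing with every schedule | Induction with two cases | Splitting one sum (Lemma 4) |

Our results are as follows.

- In Section 3 we prove (1) for the algorithm of LZZ. We also track an additive term of order $\lambda_0$, which their proof counts as $\mathcal O(1)$. It is absorbed at the cost of a universal constant whenever $\nu=\mathcal O(d^2)$, which covers all their corollaries. With a different $\lambda_0$, which our proof permits, it is absorbed for every $\nu$.
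- In Section 4 we obtain their theorem for Lipschitz losses by substituting other parameters into the same inequality.

**Techniques.** First, we expand the loss around an independent uniform point of the exploration ellipsoid. The gradient at that point has the same mean as the gradient estimator, so a single identity accounts for both exploration and bias.

Second, we follow the minimum *value* of the FTRL objective. Lowering the learning rate moves the minimizer, which is the difficulty LZZ address by lifting. But once the barrier is shifted to be nonnegative, lowering the rate can only raise the minimum value, and that helps us.

Third, we split the rounds at the time when the algorithm's total regularization passes that of the competing schedule.

**Related work.** The algorithm and the theorem belong to LZZ. They build on the one-point estimator of Flaxman et al. (2005), the barrier method of Abernethy et al. (2008), the shrinking exploration of Hazan and Levy (2014), the adaptive regularization of Bartlett et al. (2007), and the lifting of Lee et al. (2020). Mohri and Yang (2016) also study adaptive regularization in BCO. Lattimore (2024, Chapter 6) treats barrier methods with fixed, known curvature through an optimistic smoothed loss.

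Each of our steps has precedents.

- Expanding a convex loss at a random sampling point appears in He and Zhang (2026, Appendix A) and Bakhtiari et al. (2026). Using the gradient at a nearby point, at a quadratic cost, is familiar from inexact oracles (Devolder et al., 2014).
- Telescoping the minimum of the objective is a standard way to analyze FTRL (McMahan, 2017). The closest result to Lemma 3 is Theorem 3.2 of Tsai et al. (2023), which uses the same function $r-\log(1+r)$ for linear losses and non-increasing learning rates; see also Tsuchiya et al. (2024). Lemma 3 is a version in which the accumulated quadratic terms enter the local norm.
- Charikar et al. (2026) note, in a full-information problem, that the best offline schedule is described by one number. The same is true in Lemma 4.

Our contribution is to show that these elementary arguments suffice for the whole theorem. From the literature we use only the divergence theorem and three textbook facts on self-concordance, and we reprove the latter in Appendix C.

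## 2 Preliminaries and Problem Setup

We first recall the definitions. Let $\|\cdot\|$ be the Euclidean norm and $D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle$.

**Definition 1.** A differentiable function $h$ on $\mathcal X$ is *$\sigma$-strongly convex* if $D_h(x,z)\ge\frac\sigma2\|x-z\|^2$ for all $x,z$. It is *$\beta$-smooth* if $\nabla h$ is $\beta$-Lipschitz.

A $\beta$-smooth function satisfies $D_h(x,z)\le\frac\beta2\|x-z\|^2$. An $L$-Lipschitz function satisfies $D_h(x,z)\le2L\|x-z\|$.

**Definition 2.** A convex $C^3$ function $G$ on $\operatorname{int}\mathcal X$ is *self-concordant* if it tends to infinity at the boundary and $|\nabla^3G(x)[w,w,w]|\le2(\nabla^2G(x)[w,w])^{3/2}$ for all $x,w$. It is a *$\nu$-self-concordant barrier*, where $\nu\ge1$, if also $\langle\nabla G(x),w\rangle^2\le\nu\,\nabla^2G(x)[w,w]$.

By the definition, self-concordance is preserved under multiplication by a constant at least $1$ and under addition of a convex quadratic.

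**Problem setup.** The set $\mathcal X$ is compact and convex with nonempty interior. The differentiable losses $f_t$ and the numbers $\sigma_t\ge0$ are fixed in advance, and $f_t$ is $\sigma_t$-strongly convex. After playing $x_t$, the learner observes $f_t(x_t)$ and $\sigma_t$.

**Objective and simplifying assumptions.** The regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

We keep the normalization of LZZ: $|f_t|\le1$, $0\in\mathcal X$ and $\max_{x\in\mathcal X}\|x\|=1$. It gives $\mathrm{Reg}\le2T$. It also gives $\sigma_t\le16$, since $f_t(x/2)\le\frac12(f_t(0)+f_t(x))-\sigma_t/8$ for a unit vector $x\in\mathcal X$.

**Notations and standard facts.** We write $\|w\|_H=\sqrt{w^\top Hw}$, and $\mathbb E_t$ for expectation given the rounds before $t$. Let $G$ be self-concordant, $\psi$ a $\nu$-self-concordant barrier, $y\in\operatorname{int}\mathcal X$, and $H=\nabla^2G(y)\succ0$. Then:

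- **(B1)** The ellipsoid $\{x:\|x-y\|_H\le1\}$ lies in $\mathcal X$.
- **(B2)** For $x\in\operatorname{int}\mathcal X$ and $r=\|x-y\|_H$, we have $D_G(x,y)\ge r-\log(1+r)$.
- **(B3)** For $x\in\mathcal X$, we have $\psi\big((1-\frac1T)x+\frac1Ty\big)-\psi(y)\le\nu\log T$.

Let $v$ be uniform on the unit sphere and $b$ uniform in the unit ball. For a Lipschitz function $k$ on the ball, the divergence theorem gives the identity used by Flaxman et al. (2005):

$$d\,\mathbb E[k(v)v]=\mathbb E[\nabla k(b)].\tag{2}$$

## 3 Smooth Bandit Convex Optimization with Heterogeneous Strong Convexity

In this section the losses are $\beta$-smooth. We first recall the algorithm of LZZ and write it in the original $d$ coordinates. Throughout,

$$S_t=\sigma_{1:t}+\lambda_{0:t},\qquad h_t(x)=f_t(x)+\tfrac{\lambda_t}2\|x\|^2 .$$

**Review of the lifted algorithm.** LZZ work on $\mathcal X\times\{1\}$ with the convex function $\Psi(x,b)=400(\psi(x/b)-2\nu\log b)$. They start at its minimizer $\mathbf y_1$ on that set. In round $t$ they form $\mathbf H_t=\nabla^2\Psi(\mathbf y_t)+\eta_tS_{t-1}\mathbf I$ and draw a uniform unit vector $\mathbf u_t$ orthogonal to $\mathbf H_t^{-1/2}\mathbf e_{d+1}$. They play $(x_t,1)=\mathbf y_t+\mathbf H_t^{-1/2}\mathbf u_t$ and set $\mathbf g_t=d\,h_t(x_t)\mathbf H_t^{1/2}\mathbf u_t$. The next point $\mathbf y_{t+1}$ minimizes, over $\mathcal X\times\{1\}$,

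$$\sum_{s\le t}\Big(\langle\mathbf g_s,\mathbf x\rangle+\tfrac{\sigma_s+\lambda_s}2\|\mathbf x-\mathbf y_s\|^2\Big)+\tfrac{\lambda_0}2\|\mathbf x\|^2+\frac{\Psi(\mathbf x)}{\eta_{t+1}}.$$

### 3.1 Algorithm and Main Theorem

> **Algorithm 1** (the algorithm of LZZ in $\mathbb R^d$)
>
> **Input:** a $\nu$-self-concordant barrier $\psi$, a number $\lambda_0>0$, and rules for $\lambda_t$ and $\eta_t$.
>
> **Initialize:** $y_1=\arg\min\psi$ and $R=400(\psi-\psi(y_1))\ge0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $H_t=\nabla^2R(y_t)+\eta_tS_{t-1}I$ and draw $v_t$ uniformly from the unit sphere.
> 2. Play $x_t=y_t+H_t^{-1/2}v_t$, observe $f_t(x_t)$ and $\sigma_t$, and compute $\lambda_t$.
> 3. Set $g_t=d\,h_t(x_t)H_t^{1/2}v_t$ and $\ell_t(x)=\langle g_t,x-y_t\rangle+\frac{\sigma_t+\lambda_t}2\|x-y_t\|^2$.
> 4. Let $y_{t+1}$ minimize $F_{t+1}(x)=\sum_{s\le t}\ell_s(x)+\frac{\lambda_0}2\|x\|^2+R(x)/\eta_{t+1}$.

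The plays are feasible by (B1), because $H_t$ is the Hessian of $R$ plus a convex quadratic. The factor $400$ serves only to match LZZ. The first lemma is a change of coordinates.

**Lemma 1.** *With the same parameters, the lifted algorithm and Algorithm 1 give $(x_1,\dots,x_T)$ the same distribution.*

**Guarantees for any tuning.** The next two lemmas assume only that the parameters are deterministic and satisfy

$$\lambda_1,\dots,\lambda_T\in[0,1],\qquad \tfrac1{3d}\ge\eta_1\ge\dots\ge\eta_{T+1}>0.\tag{3}$$

The first bounds the regret of one round by the surrogate $\ell_t$. We include the Lipschitz case for use in Section 4.

**Lemma 2.** *For every fixed $u\in\mathcal X$,*

$$\mathbb E_t[f_t(x_t)]-f_t(u)\le-\mathbb E_t[\ell_t(u)]+\tfrac{\lambda_t}2+\varepsilon_t,$$

*where $\varepsilon_t=\frac{\beta+1}{\eta_tS_{t-1}}$ if $f_t$ is $\beta$-smooth, and $\varepsilon_t=\frac{3(L+1)}{\sqrt{\eta_tS_{t-1}}}$ if $f_t$ is $L$-Lipschitz.*

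The second bounds the sum of the surrogates.

**Lemma 3.** *For every $u\in\operatorname{int}\mathcal X$ and every outcome of the random draws,*

$$-\sum_{t=1}^T\ell_t(u)\le3\lambda_0+\frac{R(u)}{\eta_{T+1}}+\frac94d^2\eta_{1:T}.$$

Let $x^*$ minimize $\sum_tf_t$ and take $u=(1-\frac1T)x^*+\frac1Ty_1$. Convexity gives $\sum_tf_t(u)\le\sum_tf_t(x^*)+2$, and (B3) gives $R(u)\le400\nu\log T$. The two lemmas therefore yield

$$\mathrm{Reg}\le2+3\lambda_0+\frac{400\nu\log T}{\eta_{T+1}}+\sum_{t=1}^T\Big(\frac{\lambda_t}2+\varepsilon_t+\frac94d^2\eta_t\Big).\tag{4}$$

**Regularization coefficient tuning.** With $c=d\sqrt{\beta+1}$, LZZ choose

$$\lambda_t=\frac c{\sqrt{S_t}},\qquad\eta_t=\frac1{2d}\sqrt{\frac{\beta+1}{S_{t-1}}+\frac\nu{T\log T}}\qquad(t\ge1).\tag{5}$$

If $\lambda_0\ge c^2$, the first equation has a unique solution $\lambda_t\in(0,1)$, because $\lambda\sqrt{S_{t-1}+\sigma_t+\lambda}$ increases from $0$ to more than $c$ on $[0,1]$. Any rule of this form competes with every total budget $\Lambda$.

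**Lemma 4.** *Suppose $\lambda_t=\phi(S_t)$ for $t\ge1$, where $\phi$ is positive and non-increasing. Then for every $\Lambda\ge0$,*

$$\lambda_{1:T-1}\le\Lambda+\sum_{t=1}^{T-1}\phi(\sigma_{1:t}+\lambda_0+\Lambda).$$

Substituting (5) into (4) and applying Lemma 4 gives the main theorem. All proofs for this section are in Appendix A.

**Theorem 5.** *Let the losses be $\beta$-smooth, $\lambda_0\ge\max\{5,d^2\}(\beta+1)$, and $T\ge5\nu$. Define*

$$\mathcal B(\Lambda)=\Lambda+\sum_{t=1}^{T-1}\frac{d\sqrt{\beta+1}}{\sqrt{\sigma_{1:t}+\lambda_0+\Lambda}},\qquad\kappa=\frac{\sqrt{\lambda_0}}{d\sqrt{\beta+1}}.$$

*With the tuning (5), Algorithm 1 and the lifted algorithm satisfy, for every $\Lambda\ge0$,*

$$\mathrm{Reg}\le810\,d\sqrt{\nu T\log^3T}+4\,\mathcal B(\Lambda)+3\lambda_0,\tag{6}$$

$$\mathrm{Reg}\le810\,d\sqrt{\nu T\log^3T}+30\,\kappa\,\mathcal B(\Lambda).\tag{7}$$

### 3.2 Implications of Theorem 5

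**The theorem of LZZ.** They set $\rho=512\nu(1+32\sqrt\nu)^2$ and $\lambda_0=\max\{\rho/\nu,d^2\}(\beta+1)$, and they assume $T\ge\rho$. These choices satisfy our hypotheses. Given any $\lambda_1^*,\dots,\lambda_T^*\ge0$, take $\Lambda=\lambda^*_{1:T-1}$. Then $\lambda_0+\Lambda\ge\lambda^*_{0:t}$ for all $t<T$, so

$$\mathcal B(\Lambda)\le\lambda^*_{1:T-1}+\sum_{t=1}^{T-1}\frac{d\sqrt{\beta+1}}{\sqrt{\sigma_{1:t}+\lambda^*_{0:t}}}.$$

Thus (6) gives (1), with the term $3\lambda_0$ displayed. Their proof incurs the same term, as $\frac{\lambda_0}2\|\widetilde{\mathbf x}\|_2^2$, and records it as $\mathcal O(1)$.

One may also ask for (1) with universal constants and no such term. For their $\lambda_0$ we have $\kappa=\mathcal O(1+\sqrt\nu/d)$, so (7) gives this whenever $\nu=\mathcal O(d^2)$. For $\lambda_0=5d^2(\beta+1)$ we have $\kappa=\sqrt5$, so (7) gives it for every $\nu$. For their $\lambda_0$ and unrestricted $\nu$ and $\beta$, this stronger reading is false (Appendix A.6), so the term cannot simply be dropped.

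**Special cases.** Each corollary of LZZ for smooth losses follows from one choice of $\Lambda$.

**Corollary 6.** *Let $\nu=\mathcal O(d)$, and let $\lambda_0$ and $T$ be as in LZZ. Then $\mathrm{Reg}=\widetilde{\mathcal O}(d^{3/2}\sqrt T+Q)$, where $Q$ is given below, $\sigma>0$ and $0\le M<T$.*

| Strong convexity | $\Lambda$ | $Q$ |
|---|---|---|
| Arbitrary | $(cT)^{2/3}$ | $(cT)^{2/3}$ |
| $\sigma_t\ge\sigma$ in all but $M$ rounds | $(cM)^{2/3}$ | $(cM)^{2/3}+c\sqrt{(T-M)/\sigma}$ |
| $\sigma_t\ge\sigma$ for $t\le T-M$ | $0$ | $cT/\sqrt{\sigma(T-M)}$ |
| $\sigma_t=t^{-\alpha}$ with $\alpha\in[0,1]$ | $0$ | $cT^{(1+\alpha)/2}$ |

Indeed, in the four rows $\sigma_{1:t}$ is at least $0$, $\sigma\max\{t-M,0\}$, $\sigma t(T-M)/T$ and $t^{1-\alpha}$, respectively. In each case $\mathcal B(\Lambda)\le2Q$, and (7) applies with $\kappa=\mathcal O(1)$.

## 4 Lipschitz Bandit Convex Optimization with Heterogeneous Strong Convexity

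For $L$-Lipschitz losses, LZZ change only the parameters. With $\bar c=(d(L+1))^{2/3}$, they take

$$\lambda_t=\frac{\bar c}{S_t^{1/3}},\qquad\eta_t=\frac{\bar c}{d^2}\Big(\frac1{S_{t-1}}+\frac1T\Big)^{1/3}.\tag{8}$$

Inequality (4) and Lemma 4 then give the following result, proved in Appendix B.

**Theorem 7.** *Let the losses be $L$-Lipschitz, $T\ge3$, $\lambda_0\ge\bar c^{\,3}$, and $\eta_1\le\frac1{3d}$. With the tuning (8), Algorithm 1 and the lifted algorithm satisfy, for every $\Lambda\ge0$,*

$$\mathrm{Reg}\le415\,d^{4/3}\nu T^{1/3}\log T+3\lambda_0+13\Big(\Lambda+\sum_{t=1}^{T-1}\frac{\bar c}{(\sigma_{1:t}+\lambda_0+\Lambda)^{1/3}}\Big).$$

LZZ take $\lambda_0=\max\{\rho',\bar c^{\,3}\}$ and $T\ge\rho'$, for a constant $\rho'\ge2^{16}\max\{1,(L+1)^2/d\}$. Then $(d\eta_1)^3\le2^{-15}$, so the hypotheses hold. Choosing $\Lambda=\lambda^*_{1:T}$ gives their bound

$$\widetilde{\mathcal O}\Big(d^{4/3}\nu T^{1/3}+\lambda^*_{0:T}+\sum_{t=1}^T\frac{\bar c}{(\sigma_{1:t-1}+\lambda^*_{0:t-1})^{1/3}}\Big),$$

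which already contains the term $\lambda_0^*=\lambda_0$.

## 5 Conclusion

Both theorems of LZZ follow from one regret inequality, (4), and a threshold argument. The inequality holds for any non-increasing learning rates that start at or below $1/(3d)$, however abruptly they fall. This freedom may help when the smoothness or Lipschitz parameter also varies between rounds, a question raised by LZZ.

## Appendix A. Omitted Details for Section 3

### A.1 Proof of Lemma 1

The functions $\Psi(x,1)$ and $R(x)$ differ by a constant, so $\mathbf y_1=(y_1,1)$. Suppose the two runs agree up to $\mathbf y_t=(y_t,1)$. Then $H_t$ is the upper left $d\times d$ block of $\mathbf H_t$.

The constraint on $\mathbf u_t$ says that $\mathbf H_t^{-1/2}\mathbf u_t=(w,0)$ for some $w\in\mathbb R^d$, and then $\|\mathbf u_t\|^2=w^\top H_tw$. Hence $\mathbf u_t\mapsto v_t:=H_t^{1/2}w$ is a linear isometry from the constraint hyperplane onto $\mathbb R^d$, and $v_t$ is uniform on the sphere. With this coupling both algorithms play $y_t+w$.

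The first $d$ coordinates of $\mathbf H_t^{1/2}\mathbf u_t=\mathbf H_t(w,0)$ are $H_tw=H_t^{1/2}v_t$, so those of $\mathbf g_t$ are $g_t$. At $\mathbf x=(x,1)$ the two objectives therefore differ by a constant, and $\mathbf y_{t+1}=(y_{t+1},1)$. ∎

### A.2 Proof of Lemma 2

Let $z=y_t+H_t^{-1/2}b$, where $b$ is uniform in the unit ball and independent of everything else. Given the past, $x_t$ and $z$ are independent points of $\mathcal X$ with mean $y_t$. Identity (2) with $k(b)=h_t(y_t+H_t^{-1/2}b)$ gives $\mathbb E_t[g_t]=\mathbb E_t[\nabla h_t(z)]$. By the definition of $D_{h_t}$,

$$h_t(x_t)-h_t(u)=\langle\nabla h_t(z),x_t-u\rangle-D_{h_t}(u,z)+D_{h_t}(x_t,z).$$

By independence, the inner product has mean $\langle\mathbb E_t[g_t],y_t-u\rangle$. By strong convexity and Jensen's inequality, $\mathbb E_t[D_{h_t}(u,z)]\ge\frac{\sigma_t+\lambda_t}2\|u-y_t\|^2$. So the first two terms together have mean at most $-\mathbb E_t[\ell_t(u)]$.

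For the last term, $H_t\succeq\eta_tS_{t-1}I$ gives

$$\mathbb E_t\|x_t-z\|^2=\mathbb E_t\|x_t-y_t\|^2+\mathbb E_t\|z-y_t\|^2\le\frac2{\eta_tS_{t-1}}.$$

The function $h_t$ is $(\beta+1)$-smooth in the smooth case and $(L+1)$-Lipschitz in the Lipschitz case. The bounds after Definition 1 thus give $\mathbb E_t[D_{h_t}(x_t,z)]\le\varepsilon_t$.

Finally, $f_t(x_t)\le h_t(x_t)$ and $h_t(u)\le f_t(u)+\lambda_t/2$. ∎

### A.3 Proof of Lemma 3

Algorithm 1 defines $F_t$ for $t\ge2$. Set $F_1(x)=\frac{\lambda_0}2(\|x-y_1\|^2-4)+R(x)/\eta_1$, whose first term is nonpositive on $\mathcal X$. For every $t$, the point $y_t$ minimizes $F_t$, and $\eta_tF_t$ is $R$ plus a convex quadratic. So $\eta_tF_t$ is self-concordant, with gradient $0$ and Hessian $H_t$ at $y_t$.

Since $R\ge0$ and $\eta_{t+1}\le\eta_t$, every interior point $x$ satisfies

$$F_{t+1}(x)\ge F_t(x)+\langle g_t,x-y_t\rangle.$$

Put $r=\|x-y_t\|_{H_t}$ and $q=\frac32d\eta_t\le\frac12$. As $|h_t|\le\frac32$, Cauchy–Schwarz gives $\eta_t|\langle g_t,x-y_t\rangle|\le qr$. By (B2),

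$$\eta_t\big(F_{t+1}(x)-F_t(y_t)\big)\ge(1-q)r-\log(1+r)\ge q+\log(1-q)\ge-q^2.$$

The second inequality holds because the minimum over $r$ is at $r=q/(1-q)$, and the third because $q\le\frac12$.

Hence $\min F_{t+1}\ge\min F_t-\frac94d^2\eta_t$. Summing from $\min F_1=-2\lambda_0$ gives

$$\sum_{t=1}^T\ell_t(u)+\frac{\lambda_0}2\|u\|^2+\frac{R(u)}{\eta_{T+1}}=F_{T+1}(u)\ge-2\lambda_0-\frac94d^2\eta_{1:T}.$$

The claim follows from $\|u\|\le1$. ∎

### A.4 Proof of Lemma 4

The rounds with $\lambda_{1:t}\le\Lambda$ form an initial segment, so together they contribute at most $\Lambda$. In every other round $S_t\ge\sigma_{1:t}+\lambda_0+\Lambda$, and so $\lambda_t\le\phi(\sigma_{1:t}+\lambda_0+\Lambda)$. ∎

### A.5 Proof of Theorem 5

The parameters (5) are deterministic, the rates decrease, and $\eta_1\le\frac1{2d}\sqrt{2/5}<\frac1{3d}$. So (3) holds.

Put $a_t=c/\sqrt{S_{t-1}}$. Then $a_1\le1$, and $a_t=\lambda_{t-1}$ for $t\ge2$. From (5),

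$$\lambda_t\le a_t,\qquad\varepsilon_t\le2a_t,\qquad d^2\eta_t\le\frac{a_t}2+\frac d2\sqrt{\frac\nu T},\qquad\frac1{\eta_{T+1}}\le2d\sqrt{\frac{T\log T}\nu}.$$

The $t$-th summand of (4) is therefore at most $4a_t+\frac98d\sqrt{\nu/T}$, and

$$\mathrm{Reg}\le810\,d\sqrt{\nu T\log^3T}+4\lambda_{1:T-1}+3\lambda_0.\tag{9}$$

Lemma 4 gives $\lambda_{1:T-1}\le\mathcal B(\Lambda)$. With Lemma 1, this proves (6) for both algorithms.

For (7), since $\mathrm{Reg}\le2T$, the last term of (9) may be replaced by $3\min\{\lambda_0,T\}$. This is at most $6m$, where $m=\min\{\lfloor\lambda_0\rfloor,T-1\}$. For $t\le m$ we have $S_t\le\lambda_0+17m\le18\lambda_0$, so $\lambda_t\ge1/(\sqrt{18}\,\kappa)$. Hence $6m\le26\kappa\lambda_{1:T-1}$. As $\kappa\ge1$, Lemma 4 now gives (7). ∎

### A.6 The additive term cannot always be dropped

This example is not used in any proof. Take $\mathcal X=[-1,1]$, $\psi(x)=-\log(1-x^2)$, $f_t(x)=x$ and $\sigma_t=0$. Every $\nu\ge1$ and every $\beta\ge0$ is then a valid input. Use the $\lambda_0$ of LZZ and $T=\lceil\rho\rceil$. Fix $\nu$ and the signs $v_t$, and let $\beta\to\infty$. Then $\lambda_0\to\infty$, while the learning rates stay between positive constants.

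We have $y_1=0$. If $y_s\to0$ for all $s\le t$, then $H_s=\Theta(\lambda_0)$, so $x_s\to0$ and $g_s=\mathcal O(\sqrt{\lambda_0})$. The inequality $F_{t+1}(y_{t+1})\le F_{t+1}(0)$ then gives $\lambda_0y_{t+1}^2=\mathcal O(\sqrt{\lambda_0})$, so $y_{t+1}\to0$. Hence $\mathrm{Reg}\to T$.

On the other hand, $\nu\le\sqrt T$, so $d\sqrt{\nu T}+\mathcal B(0)\le\sqrt{\nu T}+T\sqrt{\nu/\rho}\le3T^{3/4}$. Taking $\nu$ large shows that (1), for this $\lambda_0$, cannot hold uniformly in $\nu$ and $\beta$ without the additive term.

## Appendix B. Omitted Details for Section 4

**Proof of Theorem 7.** If $\lambda_0\ge T$, the claim follows from $\mathrm{Reg}\le2T$, so assume $\lambda_0<T$. As in Section 3.1, the condition $\lambda_0\ge\bar c^{\,3}$ gives a unique $\lambda_t\in(0,1)$, and (3) holds.

Put $a_t=\bar c/S_{t-1}^{1/3}$. Then $a_1\le1$, and $a_t=\lambda_{t-1}$ for $t\ge2$. From (8) and $S_{t-1}\le18T$,

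$$\lambda_t\le a_t,\qquad\varepsilon_t\le3a_t,\qquad d^2\eta_t\le19^{1/3}a_t,\qquad\frac1{\eta_{T+1}}\le d^{4/3}T^{1/3}.$$

The $t$-th summand of (4) is at most $13a_t$, so

$$\mathrm{Reg}\le15+3\lambda_0+400\,d^{4/3}\nu T^{1/3}\log T+13\lambda_{1:T-1}.$$

Apply Lemma 4 with $\phi(s)=\bar c\,s^{-1/3}$, and then Lemma 1. ∎

## Appendix C. Self-concordant Barrier Properties

Facts (B1)–(B3) are classical; see Nesterov and Nemirovskii (1994). We include the usual proofs.

**Proof of (B1) and (B2).** Fix $w$ with $\|w\|_H=1$. Let $\varphi(s)=G(y+sw)$ on the maximal interval $[0,s_0)$ where $y+sw$ is interior. Then $\varphi''(0)=1$, and self-concordance says that $(\varphi'')^{-1/2}$ is $1$-Lipschitz as long as $\varphi''>0$. Hence

$$1-s\le\varphi''(s)^{-1/2}\le1+s,$$

and the right inequality keeps $\varphi''$ positive on all of $[0,s_0)$.

If $s_0<1$, the left inequality would keep $\varphi$ bounded up to the boundary, which is impossible. So $s_0\ge1$, and (B1) follows because $\mathcal X$ is closed. Integrating $\varphi''(s)\ge(1+s)^{-2}$ twice gives (B2). ∎

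**Proof of (B3).** Let $\varphi(s)=\psi(y+s(x-y))$ on $[0,1)$, so that $(\varphi')^2\le\nu\varphi''$. If $\varphi'(s)>0$, then on $[s,1)$ the function $1/\varphi'$ is positive and has derivative at most $-1/\nu$. This forces $1/\varphi'(s)\ge(1-s)/\nu$. Thus $\varphi'(s)\le\nu/(1-s)$ for every $s$, and integrating over $[0,1-\frac1T]$ gives (B3). ∎
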